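# Separable Neural Networks: Sharp Uniform Approximation Rates in Rank and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable neural networks (SepNNs) of CP, tensor-train (TT) and Tucker type are dense in the continuous functions. Density does not say which ranks and widths a given accuracy requires. We determine both, up to constant factors, in the uniform norm. First, for TT, Tucker and every other tree format, we find the exact order of the error for arbitrary, possibly unequal, ranks. The result covers all Sobolev and Besov balls with integrability $1\le p\le\infty$ and smoothness $s>D/p$. For CP we obtain the exact order when $p\ge2$. Second, we find the exact joint order in rank and width for ReLU and its powers, and the best bound valid for all smooth non-polynomial activations. Third, we prove that every tensor $T$ of order $D$ has an approximation of tree rank $R$ with entrywise error at most $C_D\|T\|_F/R$. This bound is optimal, has no logarithmic factor, and does not depend on the size of the tensor.

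## 1 Introduction

A SepNN passes each coordinate through its own factor network and combines the outputs multilinearly. We consider factors with one hidden layer of width $W$,
$$f_{\Theta_d}(x_d)=\boldsymbol W_{2,d}\,\sigma(\boldsymbol W_{1,d}x_d+\boldsymbol b_d),\qquad \boldsymbol W_{1,d},\boldsymbol b_d\in\mathbb R^W,\quad d\in[D]=\{1,\dots,D\}.$$
The three usual formats are
$$\text{(CP)}\quad f_\Theta(\boldsymbol x)=\sum_{r=1}^R\prod_{d=1}^D(f_{\Theta_d}(x_d))_r,$$
$$\text{(TT)}\quad f_\Theta(\boldsymbol x)=f_{\Theta_1}(x_1)\cdots f_{\Theta_D}(x_D),\qquad f_{\Theta_d}(x_d)\in\mathbb R^{R_{d-1}\times R_d},\quad R_0=R_D=1,$$
$$\text{(Tucker)}\quad f_\Theta(\boldsymbol x)=\mathcal C\times_1f_{\Theta_1}(x_1)\times_2\cdots\times_Df_{\Theta_D}(x_D),\qquad\mathcal C\in\mathbb R^{R_1\times\cdots\times R_D}.$$

The last two are *tree formats*. To define one, take a tree in which $D$ vertices, including all leaves, are labelled by the modes $1,\dots,D$. Each edge $e$ carries an index with $R_e$ values. Vertex $d$ holds the array $f_{\Theta_d}(x_d)$, unlabelled vertices hold constant arrays, and all edge indices are summed. A path gives TT, a star gives Tucker, and a binary tree gives the hierarchical Tucker format.

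Luo & Meng (2026, Theorem 1) proved that CP, TT and Tucker SepNNs approximate every continuous function uniformly on compact product sets. They left error rates in rank and width open. This raises three questions: 1) How large must each rank be for uniform accuracy $\epsilon$? 2) How wide must the factors be? 3) Can all these sizes be minimal at once? Our contributions are as follows.

- We determine the exact order of the uniform error in the individual ranks $R_e$ for every tree format and all $1\le p\le\infty$, $s>D/p$. We do the same for CP when $p\ge2$.
- We determine the optimal width for powers of ReLU, and show that one network attains the optimal width and all optimal ranks together.
- We prove a sharp, size-independent entrywise approximation theorem for tree formats. It is the main new ingredient.

## 2 Quantitative Approximation Theory of SepNN

**Setting.** Let $D\ge2$, $1\le p\le\infty$ and $s>D/p$. Let $\mathcal B$ be the unit ball of a normed space $\mathcal X$ of functions on $[0,1]^D$ with
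$$B^s_{p,1}\hookrightarrow\mathcal X\hookrightarrow B^s_{p,\infty}.$$
Examples are the Sobolev spaces $W^s_p$, the Besov spaces in between, and, for $p=\infty$, the Hölder spaces. For a fixed format and activation, define
$$E(\boldsymbol R,W)=\sup_{f\in\mathcal B}\ \inf_\Theta\ \sup_{\boldsymbol x\in[0,1]^D}|f(\boldsymbol x)-f_\Theta(\boldsymbol x)|,$$
where $f_\Theta$ has ranks $\boldsymbol R$ and width $W$. We write $W=\infty$ when any finite width is allowed.

Deleting an edge $e$ of the tree splits the modes into a *cut* $\{A,A^c\}$. Put
$$\kappa_e=\min(|A|,|A^c|),\qquad \tau=s-\frac Dp,\qquad\gamma=\frac1p+\min\Big(\frac1p,\frac12\Big).$$
Thus $\kappa_e=1$ for Tucker, and $\kappa_e=\min(d,D-d)$ for the $d$-th TT rank.

**Theorem 1** (Sharp uniform approximation rates of SepNNs). *Define*
$$\text{(TT, Tucker, any tree; }1\le p\le\infty)\qquad\mathcal R=\max_eR_e^{-(\tau/\kappa_e+\gamma)},$$
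$$\text{(CP; }2\le p\le\infty)\qquad\mathcal R=R^{-s/(D-1)}.$$
*The following hold with constants independent of the ranks and the width.*

*(a) If $\sigma$ is continuous and not a polynomial, then $E(\boldsymbol R,\infty)\asymp\mathcal R$. The lower bound holds for arbitrary factor functions.*

*(b) If $\sigma(x)=\max(0,x)^k$ for an integer $k\ge1$, and $s<k+1$, then*
$$E(\boldsymbol R,W)\asymp\mathcal R+W^{-(\tau+1/p)}.$$

*(c) If $\sigma$ is $C^\infty$ and not a polynomial on some open interval, then*
$$E(\boldsymbol R,W)\lesssim\mathcal R+W^{-\tau}.$$
*For $\sigma=\exp$ the reverse inequality also holds.*

Table 1 compares the resulting sizes with those of a full tensor-product spline on a uniform grid.

Table 1: Orders of the sizes for uniform error $\epsilon$ in case (b). The last column gives both orders for $W^2_2([0,1]^3)$.

| Size | Uniform grid | Necessary and sufficient | Example |
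|---|---|---|---|
| Tree rank $R_e$ | $\epsilon^{-\kappa_e/\tau}$ | $\epsilon^{-\kappa_e/(\tau+\kappa_e\gamma)}$ | $\epsilon^{-2}$ vs. $\epsilon^{-2/3}$ |
| CP rank ($p\ge2$) | $\epsilon^{-(D-1)/\tau}$ | $\epsilon^{-(D-1)/s}$ | $\epsilon^{-4}$ vs. $\epsilon^{-1}$ |
| Width | $\epsilon^{-1/\tau}$ | $\epsilon^{-1/(\tau+1/p)}$ | $\epsilon^{-2}$ vs. $\epsilon^{-1}$ |

**Remark 1.** Part (a) implies the theorem of Luo & Meng for continuous activations. Indeed, a compact set can be rescaled into the cube, and every continuous function on it is a uniform limit of smooth functions.

The proof is in Sections A.5–A.6. We expand $f$ in B-splines, which gives one coefficient tensor per dyadic level. Discarding small coefficients limits the width. Approximating the surviving tensors entrywise, by Theorem 2 below, limits the ranks without adding neurons. The lower bounds come from bump functions placed on a grid.

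**Related Work.** Further density theorems for separable architectures appear in Cho et al. (2023), Batley et al. (2026) and Korolev & Eigel (2026). For two groups of variables, sharp rank rates are the subject of Temlyakov's theory of bilinear approximation, where the change of regime at $p=2$ already occurs; see Temlyakov (2026) for references.

For tree formats, Schneider & Uschmajew (2014) and Griebel & Harbrecht (2019) give Sobolev rates in $L_2$; see also Bachmayr et al. (2021). In $L_2$, orthogonal projections combine the approximations for different cuts. This argument does not transfer to the uniform norm, where a projection onto an $R$-dimensional space may need norm of order $\sqrt R$.

For CP, Bazarkhanov & Temlyakov (2015) bound the $L_q$ error, $q<\infty$, under mixed smoothness. Malykhin (2020) proves the uniform rate $R^{-s/(D-1)}$ for the ball of $C^s$. Our CP lower bound is his. Our upper bound shows that the same rate holds on the larger balls with $p\ge2$.

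When $p=\infty$, a uniform grid is already optimal. To our knowledge, the sharp rank rates for $D\ge3$ and $p<\infty$, and their joint form with the width, are new. The width arguments use coefficient thresholding (DeVore, 1998) and the emulation of polynomials by smooth neurons (Mhaskar, 1996).

## 3 Entrywise Low-Rank Approximation of Tensors

**Prior Arts.** Random embeddings give rank-$R$ approximations with entrywise error of order $\sqrt{\log(\text{size})/R}$ times a factorization norm or quasinorm. This is due to Srebro & Shraibman (2005) for matrices and Budzinskiy (2024) for TT. For a single cut, logarithms can be avoided through width estimates going back to Kashin (1977). Theorem 1 needs a bound in terms of the entries that holds for all cuts at once. Because the optimal ranks are unequal, the bound must also remain sharp for tensors much larger than the rank.

**Size-Independent Bound.** Write $\|T\|_p$ for the $\ell_p$ norm of the entries, so that $\|T\|_2$ is the Frobenius norm. Write $\operatorname{rk}_A(T)$ for the rank of the unfolding with rows $i_A$ and columns $i_{A^c}$. The *tree rank* is the maximum of $\operatorname{rk}_A$ over the cuts of the tree.

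**Theorem 2** (Entrywise approximation). *Let $T$ be a real tensor of order $D\ge2$, and let $\rho>0$.*

*(Tree) For every tree and every $1\le p\le\infty$, there is $L$ of tree rank at most $\rho$ with*
$$\|T-L\|_\infty\le C_D\,\rho^{-\gamma}\|T\|_p.$$
*For $\rho\ge1$ this is optimal up to the constant.*

*(CP) Let $p\ge2$ and $0<\delta\le1$, and let all sides of $T$ be at most $m$. There is $L$ of CP rank at most $\rho$ with*
$$\|T-L\|_\infty\le C_{D,\delta}\max(1,m^{D-1}/\rho)^\delta\,\rho^{-\frac{D}{(D-1)p}}\|T\|_p.$$

We first prove two estimates in $\ell_q$ with $q$ finite.

**Lemma 1** (Tree formats). *There are $q>2$ and $C$, depending only on $D$, with the following property. If $n\ge1$ and $\|T\|_2\le n$, then some $L$ of tree rank at most $Cn$ satisfies $\|T-L\|_q^q\le C\|T\|_2^2$.*

**Lemma 2** (CP format). *Let $q>2$ and $n\in\mathbb N_+$. Let $T$ have order $D\ge1$, sides at most $m$, and $\|T\|_2^2\le n^D$. Then some $L$ of CP rank at most $C_Dn^{D-1}$ satisfies $\|T-L\|_q^q\le C_{D,q}\max(1,m/n)^D\|T\|_2^2$.*

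The proofs are in Sections A.1–A.4. For Lemma 1, the marginal masses of an entry decide which side of each cut to compress. We group the entries accordingly and apply nested random sketches adapted to the support of each group. Both rank and error then decay geometrically over the groups. To pass from $\ell_q$ to $\ell_\infty$, we clip the error and approximate the excess again.

Three devices here are borrowed. Grouping by marginals is in the spirit of Alon et al. (2007). Product-structured sketches appear in Sun et al. (2018). The clipping iteration follows the construction of Kashin representations by Lyubarskii & Vershynin (2010).

## 4 Conclusions and Discussions

We determined the ranks and widths that SepNNs need for uniform approximation of Sobolev and Besov balls. In a tree format, each edge and the width impose separate requirements, and one network meets all of them up to constants.

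We do not determine the CP rate for $p<2$ and $D\ge3$. The width bound in part (c) is optimal over the class of smooth activations, but individual activations may do better. Our constants grow rapidly with $D$. The results place no bound on the weights and make no claim about training.

## A Appendix

The *mass* of a set of entries is the sum of their squares. We use repeatedly that CP rank and each $\operatorname{rk}_A$ are subadditive.

### A.1 Random Sketches

Let $A$ be a set of modes and $J$ a set of values of $i_A$. Let $\xi$ be a random vector indexed by $i_A$ that vanishes outside $J$ and has entries $\pm1$ on $J$. Assume $\mathbb E\,\xi(u)\xi(u')=0$ for $u\ne u'$. With independent copies $\xi_1,\dots,\xi_r$, put
$$P=\frac1r\sum_{t=1}^r\xi_t\xi_t^\top,\qquad\Delta=P-\Pi,$$
where $\Pi$ is the coordinate projection onto $J$. These operators act on the modes $A$ of a tensor.

For $u\in J$, the variable $\xi(u)\langle\xi,x\rangle$ has mean $x_u$ and second moment at most $\|x\|_2^2$. Hence $\mathbb E(\Delta x)_u^2\le\|x\|_2^2/r$. For $u\notin J$ we have $(\Delta x)_u=0$. So, for a random tensor $X$ independent of $\Delta$,
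$$\mathbb E\|\Delta X\|_2^2\le\frac{|J|}r\,\mathbb E\|X\|_2^2.\tag{1}$$
If $X,\Delta_1,\dots,\Delta_h$ are independent and the sketches act on disjoint sets $A_1,\dots,A_h$, iterating the entrywise bound gives
$$\mathbb E(\Delta_1\cdots\Delta_hX)_i^2\le r^{-h}\sum_{i'}\mathbb EX_{i'}^2.\tag{2}$$
The sum runs over the $i'$ that agree with $i$ outside $A_1\cup\dots\cup A_h$.

Bonami's inequality (O'Donnell, 2014, Chapter 9) states that a polynomial $Z$ of degree at most $\ell$ in independent uniform signs satisfies $\mathbb E|Z|^q\le(q-1)^{\ell q/2}(\mathbb EZ^2)^{q/2}$ for $q\ge2$. If all entries of $X$ are such polynomials, then
$$\mathbb E\|X\|_q^q\le C_{\ell,q}\big(\max_i\mathbb EX_i^2\big)^{(q-2)/2}\,\mathbb E\|X\|_2^2.\tag{3}$$

### A.2 Proof of Lemma 1

*Proof.* The $q$-th powers of the entries of modulus below $1$ sum to at most $\|T\|_2^2$. We discard these entries and assume $|T_i|\ge1$ on the support. For $i$ in the support and $U\subset[D]$, put
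$$\mu_U(i)=\sum_{i':\,i'_U=i_U}T_{i'}^2\in[1,n^2].$$
This quantity does not increase when $U$ grows. At most $n^2/t$ values of $i_U$ have $\mu_U(i)\ge t$.

**Orienting the Cuts.** For any two cuts of a tree, some side of the first is disjoint from some side of the second. Fix $i$, and from each cut choose the side $A$ with the larger $\mu_A(i)$. In a tie, choose the side not containing mode $D$. Call the resulting family $\mathcal F(i)$.

This family is laminar, meaning that any two members are nested or disjoint. The only other possibility for members $A,B$ is $A\cup B=[D]$. In that case
$$\mu_A\le\mu_{B^c}\le\mu_B\le\mu_{A^c}\le\mu_A.$$
Both choices were then ties, so neither set contains $D$, a contradiction.

Let $M(i)=\min_{A\in\mathcal F(i)}\mu_A(i)$. Every cut has a side that contains a side of the minimizing cut. Therefore
$$\mu_{A^c}(i)\le M(i)\le\mu_A(i)\qquad(A\in\mathcal F(i)).$$

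Group the entries with $M(i)>n/2$ by $\mathcal F(i)$. In each group, every unfolding along $A\in\mathcal F(i)$ has at most $2n$ nonzero rows. These entries therefore form a tensor of tree rank at most $Cn$, which we keep exactly.

Every other entry has $n/(2K)<M(i)\le n/K$ for a unique $K\in\{2,4,8,\dots\}$. Then $K\le n$, and
$$\mu_A(i)>\frac n{2K},\qquad\mu_{A^c}(i)\le\frac nK\qquad(A\in\mathcal F(i)).\tag{4}$$

**Classifying the Modes.** Put $a=6D$ and $z_d=n^2/\mu_{\{d\}}(i)$. There are only $D$ numbers $z_d$. So we can choose
$$\theta\in\{a^{-1},\dots,a^{-D-1}\},\qquad\eta\in\{1,a,\dots,a^D\}$$
such that no $z_d$ lies in $(K^\theta,K^{a\theta}]$ or in $(K^\eta,K^{a\eta}]$. Note that $a\theta\le1\le\eta$. Each mode $d$ is then of one of three kinds:

- *frozen*, if $z_d\le K^\theta$;
- *narrow*, if $K^{a\theta}<z_d\le K^\eta$;
- *wide*, if $z_d>K^{a\eta}$.

Label the entry by $K$, $\mathcal F=\mathcal F(i)$, $\theta$, $\eta$ and the kinds of its modes. For each $K$ there are at most $C_D$ labels. Within one label, a frozen coordinate takes at most $K^\theta$ values and a narrow coordinate at most $K^\eta$ values.

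Split the entries of a label by their frozen coordinates. This gives at most $K^{D\theta}$ pieces. Let $Y$ be the restriction of $T$ to one piece, and put
$$r=\lceil nK^{-(D+1)\theta}\rceil,\qquad\text{so that}\qquad nK^{-\eta}\le r\le2nK^{-(D+1)\theta}.$$
We will find $L_Y$, supported on the same frozen coordinates, with
$$\text{tree rank of }L_Y\le r,\qquad\|Y-L_Y\|_q^q\le CK^{-1}\|Y\|_2^2.\tag{5}$$

This suffices. Within one label the errors have disjoint supports. So the label costs rank at most $2nK^{-\theta}$ and $\ell_q$ error at most $CK^{-1/q}\|T\|_2^{2/q}$. Both bounds are summable over the labels, since $K$ is dyadic and $\theta\ge a^{-D-1}$.

**Constructing the Approximant.** Regard $Y$ as a tensor on the set $V$ of non-frozen modes. Let $\mathcal F'$ be the laminar family of sets $A\cap V$ with $A\in\mathcal F$, omitting $\emptyset$ and $V$. It contains at most one pair of sets complementary in $V$. If there is such a pair, remove one of its members. It is enough to bound $\operatorname{rk}_B$ for $B\in\mathcal F'$, because every omitted cut either has rank at most one or duplicates a retained cut.

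Write $A^w$ for the set of wide modes in $A$. Members of $\mathcal F'$ with the same nonempty wide part form a chain. Let $\mathcal G$ consist of the largest member of each such chain, together with the maximal members of $\mathcal F'$. By laminarity, $|\mathcal G|\le2D$.

Let $\pi_U$ be the set of values of $i_U$ on the support of $Y$. For $A\in\mathcal G$, put
$$J_A=\pi_{A^w}\times\prod_{d\in A\setminus A^w}\pi_{\{d\}},\qquad \xi(i_A)=\varepsilon_0(i_{A^w})\prod_{d\in A\setminus A^w}\varepsilon_d(i_d)\quad(i_A\in J_A),$$
where all values of the $\varepsilon$'s are independent uniform signs. Let $P_A=\Pi_A+\Delta_A$ be the corresponding sketch with $r$ samples, drawn independently for each $A$. Define $L_Y$ by applying all the $P_A$ to $Y$ in order of decreasing $|A|$.

**Bounding the Ranks.** Let $B\in\mathcal F'$, and let $A$ be the smallest member of $\mathcal G$ containing $B$. Then $B^w=A^w$ or $B^w=\emptyset$. In both cases, each vector $\xi_t$ in $P_A$ is a function of $i_B$ times a function of $i_{A\setminus B}$. Hence $\operatorname{rk}_B\le r$ just after $P_A$ is applied. Every later operator acts on a set inside $B$ or disjoint from $B$, so it cannot increase $\operatorname{rk}_B$.

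**Counting Indices.** Let $A\in\mathcal G$, and write $A=\tilde A\cap V$ with $\tilde A\in\mathcal F$. By (4), $i_{\tilde A}$ takes at most $2Kn$ values on the support of $Y$. Since $2K\le K^{2\eta}$,
$$|J_A|\le2Kn\,K^{D\eta}\le nK^{(D+2)\eta}\le rK^{(D+3)\eta}.\tag{6}$$

Suppose now that $A$ contains a wide mode $d$. Each value of $i_d$ on the support of $Y$ carries mass less than $n^2K^{-a\eta}$ in $T$. By (4), it occurs in at most $2nK^{1-a\eta}$ of the values of $i_{\tilde A}$. Multiplying by $K^{D\eta}$ for the narrow modes gives at most $nK^{-\eta}\le r$ elements of $J_A$.

Also, $n^2\ge z_d>K^{6D\eta}$. Thus $r^2\ge nK^{(3D-2)\eta}\ge nK^{(D+2)\eta}$, because $D\ge2$. We conclude that
$$\#\{u\in J_A:u_d=v\}\le r\ \text{ for every }v,\qquad|J_A|\le r^2.\tag{7}$$

**Bounding the Error.** Expand the product of the operators $\Pi_A+\Delta_A$. If $A\subset A'$, then $J_{A'}$ projects into $J_A$. So in every term, the tensor that reaches the operator for $A$ is supported on $\{i_A\in J_A\}$, and $\Pi_A$ acts as the identity. Hence
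$$L_Y-Y=\sum_{\emptyset\ne S\subset\mathcal G}\Delta_SY,$$
where $\Delta_S$ applies the $\Delta_A$ with $A\in S$, each set before its subsets. Operators on disjoint sets commute, so any such order may be used. We claim that
$$\max_i\mathbb E(\Delta_SY)_i^2\le K^{-\theta}.\tag{8}$$

First apply the operators of the $h$ maximal members of $S$, and use (2).

- If $h=1$, then (4) bounds each second moment by $n/(Kr)\le K^{(D+1)\theta-1}$.
- If $h=2$, the two sets do not cover $V$. A non-frozen coordinate is therefore fixed in (2), which gives the bound $n^2K^{-a\theta}/r^2\le K^{(2D+2-a)\theta}$.
- If $h\ge3$, then $K\le n$ gives the bound $n^2/r^3\le K^{3(D+1)\theta-1}$.

Each bound is at most $K^{-\theta}$, since $a=6D$ and $a\theta\le1$.

Next, repeatedly take a set $A\in S$ whose operator has been applied, and apply together the operators of its children, that is, its maximal proper subsets in $S$. Just before this step the tensor is supported on $\{i_A\in J_A\}$. A child $B$ is not maximal in $\mathcal F'$, so the definition of $\mathcal G$ gives $B^w\subsetneq A^w$.

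If there is one child, a wide coordinate of $A$ is fixed in (2), and by (7) the sum has at most $r$ nonzero terms. If there are $h\ge2$ children, it has at most $|J_A|\le r^2\le r^h$ nonzero terms. In both cases the largest second moment does not increase. This proves (8).

By (1) and (6), $\mathbb E\|\Delta_SY\|_2^2\le K^{2D(D+3)\eta}\|Y\|_2^2$. The entries of $\Delta_SY$ have degree at most $4D(D+1)$ in the signs. So (3) gives
$$\mathbb E\|\Delta_SY\|_q^q\le C_{D,q}\,K^{2D(D+3)\eta-\theta(q-2)/2}\|Y\|_2^2.$$
Since $\eta\le a^D$ and $\theta\ge a^{-D-1}$, a sufficiently large $q=q(D)$ makes the exponent at most $-1$. Summing over the at most $2^{2D}$ sets $S$ shows that some realization satisfies (5). $\square$

### A.3 Proof of Lemma 2

*Proof.* We use induction on $D$. For $D=1$ take $L=T$. Put $H=\max(1,m/n)$.

For a nonempty proper subset $A\subset[D]$, an *$A$-section* is obtained by fixing the coordinates outside $A$. Call it heavy if its mass $w$ exceeds $n^{|A|}$. Assign each entry that lies in a heavy section to one such section.

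Consider the entries assigned to one heavy section, and let $h=|A|$. Apply the induction hypothesis with $n'=\lceil w^{1/h}\rceil\ge n$. It gives an approximant supported in that section, with rank at most $Cw^{1-1/h}\le Cw/n$ and with $q$-th power of the error at most $CH^Dw$. Sections with the same $A$ are disjoint. Hence all heavy sections together cost rank $C\|T\|_2^2/n\le Cn^{D-1}$, and the $q$-th power of their total error is at most $CH^D\|T\|_2^2$.

Let $Y$ consist of the unassigned entries. Each $A$-section of $Y$ has mass at most $n^{|A|}$, and this also holds for $A=[D]$. In each mode take an independent sketch $P_d=I+\Delta_d$ with $r=n$, with $J$ the full index set and with independent signs. The tensor $P_1\cdots P_DY$ lies in a product of spaces of dimension at most $n$. Its CP rank is therefore at most $n^{D-1}$.

For nonempty $S\subset[D]$, inequalities (2) and (1) give
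$$\max_i\mathbb E(\Delta_SY)_i^2\le1,\qquad\mathbb E\|\Delta_SY\|_2^2\le H^D\|Y\|_2^2.$$
Applying (3) and summing over $S$ completes the proof. $\square$

### A.4 Proof of Theorem 2

*Proof.* For trees, put $\nu=2$ and $\Lambda(\rho)=1$, and take $q$ from Lemma 1. For CP, put
$$\nu=\frac D{D-1},\qquad\Lambda(\rho)=\max(1,m^{D-1}/\rho)^\delta,\qquad q=2+\frac D\delta.$$
In both cases $\nu\le2$ and $\Lambda(\rho/2)\le2\Lambda(\rho)$.

**The Case $p=2$.** Let $\rho\ge1$, $T\ne0$ and $\epsilon=\rho^{-\nu/2}\|T\|_2$. Apply to $T/\epsilon$ either Lemma 1 with $n=\rho$ or Lemma 2 with $n=\lceil\rho^{1/(D-1)}\rceil$. This gives $L$ of rank at most $C_1\rho$ with
$$\|T-L\|_q^q\le C(\Lambda(\rho)\epsilon)^{q-2}\|T\|_2^2.$$
Let $T'$ consist of the entries of $T-L$ of modulus above $C_2\Lambda(\rho)\epsilon$. Then $\|T'\|_2^2\le CC_2^{2-q}\|T\|_2^2$. For a large constant $C_2$ we obtain
$$T=L+Z+T',\qquad\|Z\|_\infty\le C_2\Lambda(\rho)\rho^{-\nu/2}\|T\|_2,\qquad\|T'\|_2\le\tfrac18\|T\|_2.$$

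Repeat this on the successive remainders with parameters $2^{-t}\rho$, as long as $2^{-t}\rho\ge1$. The ranks sum to at most $2C_1\rho$. The bound on the $t$-th tensor $Z$ is at most $2^t\cdot2^t\cdot8^{-t}$ times the initial bound. The last remainder has norm at most $\rho^{-3}\|T\|_2$. The total entrywise error is therefore at most $C\Lambda(\rho)\rho^{-\nu/2}\|T\|_2$.

Now replace $\rho$ by $\rho/(2C_1)$, and take $L=0$ if this is below $1$. The claim follows for all $\rho>0$.

**Other Values of $p$.** Normalize $\|T\|_p=1$. For $p=\infty$ take $L=0$.

For $2<p<\infty$, discard the entries of modulus at most $\lambda=\rho^{-\nu/p}$. The rest have mass at most $\lambda^{2-p}=\lambda^2\rho^\nu$. The case $p=2$ gives total error $C\Lambda(\rho)\lambda$.

For $p<2$ and trees, keep the $\lfloor\rho/2\rfloor$ largest entries exactly, at a cost of rank at most $\rho/2$. The remaining entries are bounded by $(\rho/2)^{-1/p}$, so their $\ell_2$ norm is at most $(\rho/2)^{1/2-1/p}$. Approximating them with rank $\rho/2$ gives error $C\rho^{-1/p-1/2}$.

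**Optimality.** Warren (1968) proved that $\ell\ge v$ real polynomials of degree at most $h$ in $v$ variables have at most $(4eh\ell/v)^v$ strict sign patterns. Following Alon et al. (1985) and Malykhin (2020), apply this to the $\ell=N^h$ entries of a tensor of order $h\ge2$, side $N$ and CP rank $R$. Here $v=hRN$. The bound is below $2^\ell$ once $\ell/v$ is large. Therefore:

(S) If $N^{h-1}\ge C_hR$, some $\pm1$ tensor of order $h$ and side $N$ has entrywise distance at least $1$ from every tensor of CP rank at most $R$.

Let $N$ be a large constant multiple of $R$. For $p\ge2$, let $X$ be the matrix given by (S) with $h=2$, so that $\|X\|_p=N^{2/p}$. For $p<2$, let $X=I_N$, so that $\|X\|_p=N^{1/p}$. In the second case, the Eckart–Young theorem gives $\|X-L\|_\infty\ge\sqrt{N-R}/N$ whenever $\operatorname{rank}L\le R$. In both cases
$$\inf_{\operatorname{rank}L\le R}\|X-L\|_\infty\ge cR^{-\gamma}\|X\|_p.\tag{9}$$
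Placing $X$ as a submatrix of the unfolding along any cut, with zeros elsewhere, proves optimality. $\square$

### A.5 Proof of Theorem 1: Upper Bounds

*Proof.* Let $f\in\mathcal B$. Fix an integer $k\ge1$ with $s<k+1$. In case (b), use the exponent of the activation.

**Spline Expansion.** Let $\varphi$ be the cardinal B-spline of degree $k$, supported on $[0,k+1]$. It is a linear combination of $k+2$ translates of $\max(0,x)^k$. For a tensor $T$ indexed by $\{-k,\dots,2^j-1\}^D$, put
$$S_jT(\boldsymbol x)=\sum_iT_i\prod_{d=1}^D\varphi(2^jx_d-i_d).$$
The B-splines form a nonnegative partition of unity, so $\|S_jT\|_\infty\le\|T\|_\infty$.

We use two standard facts (DeVore & Popov, 1988). There are level-$j$ splines $Q_jf$ with $\|f-Q_jf\|_{L_p}\lesssim2^{-sj}$. Also, $\|T\|_p\lesssim2^{jD/p}\|S_jT\|_{L_p}$. The spline spaces are nested, so we may write $Q_jf-Q_{j-1}f=S_jT_j$, with $Q_{-1}f=0$. This gives the uniformly convergent expansion
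$$f=\sum_{j\ge0}S_jT_j,\qquad\|T_j\|_p\lesssim2^{-\tau j}.\tag{10}$$

**Limiting the Width.** Fix an integer $J\ge0$. Keep the levels $j\le J$ in full. At level $J+t$ with $t\ge1$, keep the $\lfloor w_t\rfloor$ largest entries, where $w_t=2^{J-\tau t/2}$. The discarded entries are bounded by $w_t^{-1/p}\|T_{J+t}\|_p$. The resulting uniform error is at most
$$C\sum_{t\ge1}w_t^{-1/p}2^{-\tau(J+t)}\lesssim2^{-(\tau+1/p)J}.\tag{11}$$

Only finitely many levels survive. Regard each surviving tensor $T_j'$ as a tensor on the smallest product of index sets that contains its support. In each mode, these index sets have total size at most
$$\sum_{j\le J}(2^j+k)+\sum_{t\ge1}w_t\lesssim2^J.$$
So, for any tensors $L_j$ on the same index sets, the function $g=\sum_jS_jL_j$ lies in $U_1\otimes\cdots\otimes U_D$. Here each $U_d$ is spanned by at most $C2^J$ neurons with activation $\max(0,x)^k$.

**Limiting the Tree Ranks.** Let $0<\epsilon\le1$. For $1\le\kappa\le\lfloor D/2\rfloor$, define the real number $j_\kappa$ by $2^{-(\tau+\kappa\gamma)j_\kappa}=\epsilon$. For $p<\infty$, put
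$$\epsilon_j=\epsilon\,2^{-\frac\tau2\min_\kappa|j-j_\kappa|},\qquad\rho_j=(2^{-\tau j}/\epsilon_j)^{1/\gamma}.$$
By Theorem 2 and (10), there is $L_j$ of tree rank at most $\rho_j$ with $\|T_j'-L_j\|_\infty\lesssim\epsilon_j$. These errors sum to $O(\epsilon)$.

Consider an edge with $\kappa_e=\kappa$. Across its cut, $L_j$ also has rank at most $(2^j+k)^\kappa$. For $j>j_\kappa$ we have
$$\rho_j\le2^{\kappa j_\kappa}\,2^{-\tau(j-j_\kappa)/(2\gamma)}.$$
The rank of $g$ across this cut is therefore at most
$$\sum_{j\le j_\kappa}(2^j+k)^\kappa+\sum_{j>j_\kappa}\rho_j\lesssim2^{\kappa j_\kappa}=\epsilon^{-1/(\tau/\kappa+\gamma)}.\tag{12}$$
For $p=\infty$ all $j_\kappa$ coincide. The same error and rank bounds then follow by keeping the levels $j\le j_1$ and dropping the others.

An element of $U_1\otimes\cdots\otimes U_D$ with cut ranks at most $R_e$ has a tree representation with edge dimensions $R_e$ and factor entries in $U_d$ (Oseledets, 2011; Hackbusch, 2012). Take $\epsilon=C\mathcal R$ with $C$ large. Then (12) is at most $R_e$ for every edge. If $C\mathcal R>1$, the zero network suffices.

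**Limiting the CP Rank.** Fix an integer $n\ge0$, and put $\delta=\min(1,\tau/(2D+2))$. Take $L_j=T_j'$ for $j\le n$; this tensor has CP rank at most $(2^j+k)^{D-1}$. At level $n+t$ with $t\ge1$, apply Theorem 2 with $\rho=2^{(D-1)n-\delta t}$.

The total rank is $O(2^{(D-1)n})$. Since $p\ge2$, the total error is at most
$$C\sum_{t\ge1}2^{\delta Dt}\cdot2^{-Dn/p+\delta t}\cdot2^{-\tau(n+t)}\lesssim2^{-sn}.$$
Choose the largest $n$ for which the rank bound is at most $R$, or use the zero network if there is none. The error is $O(R^{-s/(D-1)})$.

**Activations.** In every format we now have a network $g$ with the prescribed ranks, activation $\max(0,x)^k$ and width at most $C2^J$. By (11),
$$\|f-g\|_\infty\lesssim\mathcal R+2^{-(\tau+1/p)J}.$$
For (b), choose the largest $J$ with $C2^J\le W$. If there is none, $W$ is bounded and the zero network suffices.

For (a), choose $J$ so large that $\|f-g\|_\infty\lesssim\mathcal R$. Networks with one hidden layer and a continuous non-polynomial activation are dense in $C[0,1]$ (Leshno et al., 1993). Approximate each of the finitely many factor entries of $g$, and pool the neurons within each mode. The ranks do not change, and the added error is arbitrarily small.

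For (c), start from the same $g$, and assume $W\ge2$ without loss of generality. Let $\mathcal V$ be the Chebyshev de la Vallée Poussin operator on $C[0,1]$ that reproduces polynomials of degree $\lfloor W/2\rfloor$ and maps into polynomials of degree below $W$. Its norm is at most $3$. Since $B^s_{p,\infty}\hookrightarrow B^\tau_{\infty,\infty}$, Jackson's theorem in each variable gives $\|f-\mathcal V^{\otimes D}f\|_\infty\lesssim W^{-\tau}$. Hence
$$\|f-\mathcal V^{\otimes D}g\|_\infty\lesssim W^{-\tau}+\mathcal R.$$
The function $\mathcal V^{\otimes D}g$ has the prescribed ranks and polynomial factors of degree below $W$.

On an interval where $\sigma$ is smooth and not a polynomial, there is a point $b$ with $\sigma^{(\ell)}(b)\ne0$ for all $\ell\ge0$ (see Pinkus, 1999, Section 3). Uniformly on $[0,1]$,
$$h^{-\ell}\sum_{t=0}^\ell(-1)^{\ell-t}\binom\ell t\sigma(thx+b)\longrightarrow\sigma^{(\ell)}(b)\,x^\ell\qquad(h\to0).$$
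So the $W$ neurons $\sigma(thx+b)$ with $0\le t<W$ approximate all the polynomial factors at once, to any accuracy. This proves the upper bound in (c). $\square$

### A.6 Proof of Theorem 1: Lower Bounds

*Proof.* Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)$, with $0\le\psi\le1$ and $\psi(0)=1$. For a nonzero tensor $X$ indexed by $[m]^D$, put
$$g_X(\boldsymbol x)=\sum_iX_i\prod_{d=1}^D\psi\big(mx_d-i_d+\tfrac12\big).$$
It takes the value $X_i$ at the grid point with coordinates $(i_d-\frac12)/m$.

The bumps have disjoint supports, so $\|g_X\|_{W^\ell_p}\lesssim m^{\ell-D/p}\|X\|_p$ for each integer $\ell\ge0$. For $\ell>s$, the interpolation inequality $\|g\|_{B^s_{p,1}}\lesssim\|g\|_{L_p}^{1-s/\ell}\|g\|_{W^\ell_p}^{s/\ell}$ gives $\|g_X\|_{\mathcal X}\lesssim m^\tau\|X\|_p$. The network classes are closed under scalar multiplication. Therefore
$$E(\boldsymbol R,W)\gtrsim\frac{m^{-\tau}}{\|X\|_p}\,\inf_\Theta\|g_X-f_\Theta\|_\infty.\tag{13}$$

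**Ranks.** Whatever the factor functions are, the grid values of a SepNN form a tensor whose ranks are at most the prescribed ones.

For an edge $e$, take the $N\times N$ matrix in (9) with $R=R_e$, and let $m=\lceil N^{1/\kappa_e}\rceil$. The matrix fits in the unfolding along $e$; fill the other entries with zeros. Then (13) gives $E\gtrsim R_e^{-\tau/\kappa_e-\gamma}$.

For CP, take $X$ from (S) with $h=D$ and side $m\asymp R^{1/(D-1)}$. Then $E\gtrsim m^{-\tau-D/p}\asymp R^{-s/(D-1)}$.

**Width for Powers of ReLU.** On a line parallel to the first axis, a SepNN is a linear combination of the $W$ neurons of its first factor. In case (b), it is therefore a continuous piecewise polynomial of degree at most $k$ with at most $W$ breakpoints.

Let $m=(k+2)(W+1)$. Put $X_{i,1,\dots,1}=(-1)^i$, with zeros elsewhere. On the corresponding line, one polynomial piece contains $k+2$ consecutive grid points. It cannot alternate strictly in sign on them. So $\|g_X-f_\Theta\|_\infty\ge1$, and (13) gives $E\gtrsim W^{-\tau-1/p}$.

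**Width for the Exponential.** Borwein & Erdélyi (1996) proved that a real linear combination $u$ of $W$ real exponentials satisfies
$$|u'(y)|\le\frac{2W-1}{\min(y,1-y)}\,\|u\|_{C[0,1]}\qquad(0<y<1).$$
Let $m=21W$, and let $X$ have a single entry $1$, at $(\lceil m/2\rceil,1,\dots,1)$. Suppose $\|g_X-f_\Theta\|_\infty\le\frac14$. Let $u$ be the restriction of $f_\Theta$ to the line through that grid point parallel to the first axis.

Then $\|u\|_{C[0,1]}\le\frac54$. Also, $u$ changes by at least $\frac12$ between two adjacent grid points in $[\frac14,\frac34]$. The mean value theorem gives $m/2\le5(2W-1)$, which is false. Hence (13) gives $E\gtrsim W^{-\tau}$.

Taking the maximum of the rank and width bounds completes the proof. $\square$
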